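# CLASP: Minimax Exponents for Generative Optimization with a Lipschitz Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that optimize prompts, code and agents with a language model often filter their candidates through an embedding. We determine how many evaluations an embedding can save in the worst case. Following Ren et al. (2026), we assume that a proposal improves any program that is not yet near-optimal by $\gamma$ with probability at least $\delta_0$. We also assume that the reward lies in $[0,1]$ and is Lipschitz in a $d$-dimensional embedding, with $d$, the Lipschitz constant and $\delta_0\le 1/3$ fixed. For noise level $\sigma\ge1$ and unrestricted proposals, the minimax number of evaluations needed to find a $\gamma$-optimal program is $\sigma^2\gamma^{-2-\alpha}$ up to logarithmic factors, where
$$\alpha=\frac d6\quad(d=1,2),\qquad \alpha=\frac{d+4-\sqrt{d^2+4d+16}}2\quad(d\ge3).$$
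The earlier bound has $d$ in place of $\alpha<1$, and algorithms that ignore the embedding cannot do better than $1$. With exact evaluations the rate is $\gamma^{-(d+2-\sqrt{d^2+4})/2}$. Our algorithm, **C**limbing with **L**azily **A**ctivated **S**parse **P**robes (CLASP), attains these rates with about $\gamma^{-d}$ proposals. With a polylogarithmic factor fewer proposals, no algorithm improves polynomially on hill climbing.

## 1 Introduction

Generative optimization improves a program by asking a large language model (LLM) for revisions and scoring the results (Novikov et al., 2025; Agrawal et al., 2025). Scores are noisy and expensive, and many revisions resemble one another. Several systems therefore embed each candidate and discard those that fall close to an earlier one (Lange et al., 2025; Ren et al., 2026).

Ren et al. (2026) gave this practice a model, in which the optimizer gains $\gamma$ in reward with probability at least $\delta_0$. Their algorithm POLCA keeps an $\varepsilon$-net of at most $N_\varepsilon$ programs, and the noise term of their guarantee has order $\sigma^2N_\varepsilon/\gamma^2$. They also argue that an embedding is necessary for efficient optimization under noise.

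Their analysis leaves that thesis open, because it contains no lower bound for algorithms without an embedding. Its upper bound does not favor the embedding either. If the reward is Lipschitz in a $d$-dimensional embedding, a net that resolves a gain of $\gamma$ can have about $\gamma^{-d}$ elements, and the guarantee becomes $\sigma^2\gamma^{-2-d}$. Plain hill climbing uses no embedding and needs only about $\sigma^2\gamma^{-3}$ evaluations.

In this work we settle the question for Lipschitz rewards, with $d$, the Lipschitz constant and $\delta_0\le1/3$ fixed. Let $\rho$ be the cost of one comparison at precision $\gamma$. Thus $\rho=\sigma^2/\gamma^2$ for noise level $\sigma\ge1$, and $\rho=1$ for exact evaluations. Up to logarithmic factors, we prove three statements.

1. **The minimax rate.** With unrestricted proposals, $\rho\gamma^{-\alpha}$ evaluations are necessary and sufficient, for an explicit $\alpha<1$.
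2. **The embedding is necessary for this rate.** An algorithm that does not see it needs $\rho/\gamma$ evaluations, however many proposals it makes.
3. **The saving needs enough proposals to fill the net.** About $\gamma^{-d}$ proposals suffice for the optimal rate. Below that threshold, $\rho/\gamma$ evaluations are again necessary.

| $d$ | 1 | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\alpha$, stochastic | 1/6 | 1/3 | 0.459 | 0.536 | 0.755 | 0.971 |
| $\alpha$, deterministic | 0.382 | 0.586 | 0.697 | 0.764 | 0.901 | 0.990 |

Apart from $1/6$ and $1/3$, the exponents are irrational. They come from a recursion over about $\log\log(1/\gamma)$ resolutions, which appears both in the algorithm and in the hardest instances.

These results also give the optimal total cost at every price of a proposal. If a proposal costs as much as an evaluation and $\sigma=1$, the embedding gives a polynomial saving exactly when $d\le2$.

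## 2 Problem Setup

**Problem Formulation.** An instance consists of a program space $\Theta$, an initial program $\theta_0$, a reward $\mu:\Theta\to[0,1]$, a proposal kernel $\Pi$ and an embedding $\phi:\Theta\to[0,1]^d$. An algorithm initially holds $\theta_0$, and it sees the embedding of every program it holds. On any such program $\theta$ it may make two kinds of calls.

- A *proposal* returns a fresh draw $\theta'\sim\Pi(\cdot\mid\theta)$, which the algorithm then holds.
- An *evaluation* returns $\mu(\theta)$ plus fresh centered noise.

**Noise.** In the *stochastic* setting the noise is $\sigma^2$-sub-Gaussian with $\sigma\ge1$, and we put $(q,\rho)=(2,\sigma^2/\gamma^2)$. Scores in $[0,1]$ satisfy this condition with $\sigma=1$. In the *deterministic* setting there is no noise, and we put $(q,\rho)=(0,1)$. In both settings, estimating a reward to within $u\gamma$, for $1\le u\le1/\gamma$, takes about $\rho u^{-q}$ evaluations.

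**Objective.** A program is *near-optimal* if $\mu(\theta)>1-\gamma$. A *$(P,Q)$-algorithm* makes at most $P$ proposals and $Q$ evaluations, and returns a program that it holds. This program must be near-optimal with probability at least $7/8$ on every instance satisfying the assumptions of Section 4. We allow $P=\infty$. If the optimizer needs evaluations as feedback for each proposal, these are part of the price of a proposal in Corollary 4.

**Conventions.** The algorithm knows $\gamma,\sigma,\delta_0,d$ and the Lipschitz constant $\Lambda$. Implicit constants depend only on $d,\Lambda,\delta_0$, and $\gamma$ is small in terms of these three. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log(1/\gamma)$, whose degree may depend on $d$.

## 3 Algorithm

CLASP first maps the programs that the optimizer can reach, without evaluating them. It then climbs, and takes a cheap look at any region in which the climb has spent a long time.

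Let $\kappa\in(0,1)$ be the smaller root of
$$\kappa^2-(d+2+q)\kappa+d=0.\tag{1}$$
Put $\alpha=d/6$ if $q=2$ and $d\le2$, and $\alpha=\kappa$ otherwise. We measure rewards by $f=6\mu/\gamma$. For a failure probability $\beta$, let $\ell=C\log(1/(\gamma\beta))$ with $C$ a large constant, and let $K=\lceil\ell/\delta_0\rceil$.

**Proposal Graph.** Let $s_0$ be the smallest power of two that is at least $6\Lambda/\gamma$. A *cube of size $s$* is a dyadic subcube of $[0,1]^d$ with side $s/s_0$. There are $N=s_0^d$ cubes of size one. The first program found in each of them, starting with $\theta_0$, becomes a *vertex*. This is a grid version of POLCA's filter.

From each vertex $v$ we make $K$ proposals. For each proposal we add an edge from $v$ to the vertex of the cube in which it lands. The construction ends after at most $NK$ proposals.

**Climbing Steps.** To *estimate $f(v)$ at precision $u$*, we average $\lceil72\rho\ell/u^2\rceil$ fresh evaluations and rescale. In the deterministic setting we use one evaluation.

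A *climbing step* estimates the current vertex and its out-neighbors at precision one. If the best neighbor's estimate exceeds that of the current vertex by at least $3$, the search moves there. Otherwise it stops and returns the current vertex.

**Sparse Probes.** Let $s_{j+1}$ be the largest power of two not exceeding $s_j^\kappa$, and let $J$ be the first index with $s_J=1$. Then $s_{J+1}=1$ and $J=O(\log\log(1/\gamma))$. For $j<J$ put
$$m_j=s_{j+1}/s_{j+2},\qquad n_j=\big\lceil\ell\,(s_j/s_{j+1})^d/m_j\big\rceil.$$

To *probe* a cube of size $s_j$, put $u=s_{j+1}$. In each subcube of size $u$ that contains a vertex, fix one vertex as its *delegate*. Draw $n_j$ delegates uniformly with replacement, and estimate them and the current vertex at precision $u$. Move to the delegate with the best estimate if that estimate exceeds the current vertex's by more than $2u$.

> **Algorithm 1 (CLASP).**
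> 1. Build the proposal graph and start at $\theta_0$.
> 2. Make a climbing step. For each $j\le J$, charge it to the cube of size $s_j$ containing its starting vertex. If the step stops, return.
> 3. For each $j<J$, if the cube of size $s_j$ just charged now has exactly $s_{j+1}$ charges, probe it.
> 4. Go to line 2.

**Low Dimensions.** If $q=2$ and $d\le2$, CLASP searches the graph differently. Put $r=\lceil N^{1/2}\rceil$ and $u=\lceil N^{1/6}\rceil$.

1. Estimate $\lceil\ell r\rceil$ uniformly random vertices at precision $u$. Let $v_1$ have the best estimate.
2. Make $7u$ climbing steps from $v_1$, returning if one stops. Call the result $v_2$.
3. Run breadth-first search from $v_2$, estimating each discovered vertex once at precision $u$. Expand a vertex only if its estimate is at least that of $v_2$ minus $2u$.
4. Climb from the discovered vertex $v_3$ with the best estimate until a step stops.

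Both versions abort rather than exceed the budget in Theorem 1.

## 4 Theoretical Analysis

The first assumption is that of Ren et al. (2026), with the reward range normalized to one.

**Assumption 1 (Strict improvement).** If $\mu(\theta)\le1-\gamma$, then $\theta'\sim\Pi(\cdot\mid\theta)$ satisfies $\mu(\theta')>\mu(\theta)+\gamma$ with probability at least $\delta_0$.

**Assumption 2 (Lipschitz embedding).** For all $\theta,\theta'$, we have $|\mu(\theta)-\mu(\theta')|\le\Lambda\|\phi(\theta)-\phi(\theta')\|_\infty$.

Any guarantee for a novelty filter needs some link between $\phi$ and $\mu$, since a constant embedding rejects every proposal. The analysis of POLCA leaves this link implicit by treating improved proposals as admitted.

**Theorem 1 (Minimax rate).** *Under Assumptions 1 and 2, the following hold in both the stochastic setting ($\sigma\ge1$) and the deterministic setting.*

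*(a) For every $\beta\in(0,1/8]$, CLASP returns a near-optimal program with probability at least $1-\beta$. It uses $O(\ell\gamma^{-d})$ proposals and*
$$O\big(\rho\,\gamma^{-\alpha}\,\ell^2\,(\log\log(1/\gamma))^2\big)$$
*evaluations.*

*(b) If $\delta_0\le1/3$, every $(\infty,Q)$-algorithm has $Q=\tilde\Omega(\rho\gamma^{-\alpha})$.*

All proofs are in Appendix A. Equation (1) has the following interpretation. Suppose that a cube of size $s$ can hold up the search for $u=s^\kappa$ steps. Estimates at precision $u$ then suffice, since the error they leave can be climbed in $O(u)$ steps.

A probe can also afford to overlook the best $u^{1-\kappa}$ subcubes of size $u$, because each holds up the search for only $u^\kappa$ steps. It therefore samples a fraction $u^{\kappa-1}$ of the subcubes, at a cost of $(s/u)^du^{\kappa-1-q}$ comparisons. Equating this cost with $u$ gives (1).

The natural baseline is *hill climbing*, which makes climbing steps with $K$ fresh proposals as the neighbors. It takes $O(1/\gamma)$ steps, hence $\tilde O(1/\gamma)$ proposals and $\tilde O(\rho/\gamma)$ evaluations. The next two theorems show what is required to beat it.

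**Theorem 2 (Necessity of the embedding).** *Let $\delta_0\le1/3$. In both settings and for every $d\ge1$, an $(\infty,Q)$-algorithm that is not shown the embeddings has $Q=\tilde\Omega(\rho/\gamma)$.*

**Theorem 3 (Proposal threshold).** *Let $\delta_0\le1/3$. In both settings, every $(P,Q)$-algorithm satisfies*
$$P=\Omega\big((\gamma\log(1/\gamma))^{-d}\big)\qquad\text{or}\qquad Q=\Omega\Big(\frac{\rho}{\gamma\log^3(1/\gamma)}\Big).$$

Up to logarithms, no strategy lies between hill climbing and CLASP on the optimal tradeoff.

**Corollary 4 (Total cost).** *Let $\delta_0\le1/3$, and let an evaluation cost $1$ and a proposal cost $c>0$. In both settings, the smallest total budget that guarantees success with probability $7/8$ under Assumptions 1 and 2 is*
$$\tilde\Theta\Big(\min\Big\{c\gamma^{-d}+\rho\gamma^{-\alpha},\ \frac{c+\rho}{\gamma}\Big\}\Big).$$
*For $c=\sigma=1$, this is $\tilde\Theta(\gamma^{-13/6})$ if $d=1$, $\tilde\Theta(\gamma^{-7/3})$ if $d=2$, and $\tilde\Theta(\gamma^{-3})$ if $d\ge3$.*

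## 5 Related Work

**Generative Optimization.** The closest work is Ren et al. (2026), from which we take Assumption 1 and the reward-free net. Their bound counts evaluations of programs that are not near-optimal. Returning a random evaluated program converts such a bound into our form. Keeping one program per grid cell goes back to MAP-Elites (Mouret and Clune, 2015). Recent theory studies guided variation operators (Brandenberger et al., 2026), duplicate removal (Astorga et al., 2026) and selection noise (Hu and Tang, 2026; Li, 2026). We know of no earlier minimax rate that combines an improvement oracle with an embedding.

**Structured Bandits.** With Assumption 2 alone and direct access to the cube, the problem is a Lipschitz bandit, whose worst-case rate is $\sigma^2\gamma^{-2-d}$ (Kleinberg et al., 2008; Bubeck et al., 2011). Those algorithms also refine a region once it has been sampled often. Assumption 1 is related to unimodality on a graph (Yu and Mannor, 2011; Combes and Proutiere, 2014). Theorem 1 shows that the two assumptions together give a polynomially smaller evaluation count than either gives alone.

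**Local Search.** Sampling at random before climbing is due to Aldous (1983). Starting a descent from a grid is due to Vavasis (1993); see also Bubeck and Mikulincer (2020). In our setting a single grid followed by climbing gives the exponent $d/(d+1+q)$, which exceeds $\alpha$ for every $d$.

Our lower bounds for Theorems 1 and 2 build on hidden paths with a resampled tail, on the relational adversary method of Aaronson (2006), and on layered paths as in Zhang (2009). Lemma 6 adapts Aaronson's method to noisy values. The nested construction of Lemmas 7 and 8, which must fit inside a Lipschitz geometry, is the main new ingredient.

## 6 Conclusion

For Lipschitz rewards and fixed $d$, $\Lambda$ and $\delta_0\le1/3$, we determined the worst-case tradeoff between proposals and evaluations up to logarithmic factors. An embedding saves a polynomial number of evaluations in every dimension, which confirms the thesis of Ren et al. when proposals are cheap. The saving requires about as many proposals as the net has cells. Its exponent $1-\alpha$ decays like $3/d$ with noise and like $1/d$ without.

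**Limitations.** The results are worst-case and asymptotic in $\gamma$, and we report no experiments. We do not determine the optimal dependence on $\delta_0$, the rate for $\delta_0>1/3$, or the rate for noise levels that vanish with $\gamma$. The hard instances contain edits that move far in the embedding, and they give no textual feedback. Local edits or informative feedback may allow better rates.

## Appendix A. Proofs for Section 4

### A.1 Notation and Technical Lemmas

**Clean runs.** A run of CLASP is *clean* if none of the following failures occurs.

1. A vertex that is not near-optimal receives no proposal that improves it by more than $\gamma$.
2. An estimate at precision $u$ errs by more than $u$.
3. A probe of a cube of size $s_j$ draws none of its $m_j$ best delegates, or the low-dimensional sample draws none of the $r$ best vertices.

Here "best" refers to the true value of $f$, with ties broken in a fixed way. If there are fewer candidates than the stated number, all count as best.

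Given the past, each opportunity for failure has probability at most $2e^{-\ell}$. This follows from Assumption 1, from the sub-Gaussian tail bound, and from the choice of the sample sizes, respectively. Before the first failure every climbing move gains at least one, so there are $O(1/\gamma)$ steps and at most $\ell\gamma^{-O(1)}$ opportunities. For $C$ large, the run is therefore clean with probability at least $1-\beta$.

**Lemma 5 (Number of steps).** *A clean run of Algorithm 1 makes at most $(7J+1)s_1$ climbing steps.*

**Gadgets.** Write $x_+^q$ for $x^q$ if $x>0$ and for $0$ otherwise, also when $q=0$. A *gadget* with $b\ge2$ bits, height $H\ge1$, side $S$ and exposure $\chi$ consists of:

- a finite directed graph with an *entry* $o$ and $2^b$ further distinguished vertices, the *ports*, labeled by $\{0,1\}^b$;
- a placement $\psi$ of the vertices in $[0,S]^d$, and an *idle* function $g$ on the vertices;
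- a finite set of *states*, and for each state $\omega$ a function $f_\omega$ on the vertices and a port $\operatorname{top}(\omega)$;
- an exchangeable random pair of states $(\omega,\omega')$.

These must satisfy the following conditions for every state.

- **(G1)** Out-degrees are at most three, and at most two at the entry and at the ports.
- **(G2)** We have $-H\le g\le f_\omega\le H$, $g(o)=f_\omega(o)=0$ and $f_\omega(\operatorname{top}(\omega))=H$.
- **(G3)** Every $v\ne\operatorname{top}(\omega)$ has an out-neighbor at which $f_\omega$ is larger by at least one. Every $v\ne o$ has one at which $g$ is larger by at least one.
- **(G4)** Both $g$ and $f_\omega$ are 1-Lipschitz for the distance $\|\psi(v)-\psi(v')\|_\infty$.
- **(G5)** Given $\omega$, the port $\operatorname{top}(\omega')$ is uniform, and every vertex $v$ satisfies $\mathbb E[(f_{\omega'}(v)-f_\omega(v))_+^q\mid\omega]\le\chi$.

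A gadget with $4\gamma H\le1$ defines one instance for each state. The programs are the vertices, $\theta_0=o$, a proposal is a uniform out-neighbor, and
$$\mu_\omega=1-2\gamma(H-f_\omega).\tag{2}$$
In the stochastic setting the noise is $\mathcal N(0,\sigma^2)$. By (G1)–(G3), Assumption 1 holds for $\delta_0\le1/3$, and $\operatorname{top}(\omega)$ is the only near-optimal program. If $2\gamma S\le\Lambda$, then $\phi=2\gamma\psi/\Lambda$ satisfies Assumption 2. Neither this embedding nor $\Pi$ depends on $\omega$.

**Lemma 6 (Noisy adversary bound).** *Suppose that an algorithm learns about $\omega$ only through at most $Q$ evaluations of (2), and returns $\operatorname{top}(\omega)$ with probability at least $7/8$ in every state. Then $Q\ge\rho/(16\chi)$.*

The basic gadget is the *tree of depth $b$*. Its graph is a complete binary tree with edges from parents to children, and an edge from every other vertex to the root. The root is the entry and the leaves are the ports. A state is a leaf $\omega=\operatorname{top}(\omega)$. The function $f_\omega$ equals the depth on the path from the root to $\omega$, and $-1$ elsewhere. The idle function is $-1$ away from the root. The states $\omega,\omega'$ are independent and uniform. Placing the vertices on a grid with spacing $b+1$ gives (G1)–(G5) with
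$$H=b,\qquad S=(b+1)\lceil2^{(b+1)/d}\rceil,\qquad\chi=3.\tag{3}$$
For the last value, a vertex at depth $k\ge1$ rises by $k+1$ with probability at most $2^{-k}$, and $(k+1)^22^{-k}\le9/4$.

**Lemma 7 (Composition).** *Given a gadget with parameters $(b,H,S,\chi)$ and integers $m\ge1$ and $1\le w\le2b$, there is a gadget with*
$$b^+=b+w,\qquad H^+=(m+2)(H+1),$$
$$S^+=(S+2H^+)\Big\lceil\big((m+2)2^w+1\big)^{1/d}\Big\rceil,\qquad\chi^+=\frac\chi m+(2H^+)^q\Big(\frac{2^{-b}}m+2^{-w}\Big).$$

**Lemma 8 (Hard gadgets).** *Let $t\ge2$.*

*(a) There is a gadget with $H=O(t\log t)$, $S=O\big((t^{2/d}+t)\,t^{4/d}\log t\big)$ and $\chi=O(t^{-1}\log^2t)$.*

*(b) There is a gadget with $H\le At$, $S\le At^{1/\alpha}$ and $\chi\le A/t$, where $A=(2\log_2t)^{O(1)}$.*

### A.2 Proof of Lemma 5

By Assumption 2, $f$ varies by at most $s$ on a cube of size $s$. In a clean run, every climbing move raises $f$ by at least one, and no probe lowers it.

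Let $T_j$ be the largest number of steps charged to a cube of size $s_j$. A cube of size one has at most one vertex, so $T_J\le1$.

Fix $j<J$ and a cube of size $s_j$, and put $u=s_{j+1}$. If the cube is never probed, it receives at most $u$ charges. Otherwise, let $F$ be the largest value of $f$ among the delegates drawn. After the probe, the current vertex has value at least $F-2u$ if the search moved, and at least $F-4u$ if it did not.

Call a subcube *exceptional* if its delegate is among the $m_j$ best. One of these delegates was drawn. Hence the delegate of every other subcube has value at most $F$, and every vertex in such a subcube has value at most $F+u$. At most $5u+1$ later steps can start from these vertices. Each exceptional subcube receives at most $T_{j+1}$ charges. Therefore
$$T_j\le u+(5u+1)+m_jT_{j+1},\qquad\text{so}\qquad\frac{T_j}{s_{j+1}}\le7+\frac{T_{j+1}}{s_{j+2}}.$$
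Summing over $j<J$ gives $T_0\le(7J+1)s_1$. ∎

### A.3 Proof of Lemma 6

We may assume that the algorithm makes exactly $Q$ evaluations. Include its coins and all proposal randomness in the initial history, since their law does not depend on the state. Let $p^k_\omega$ be the density of the history after $k$ evaluations in state $\omega$. Define
$$h(x,y)=\frac{xy}{x+y},\qquad\Phi_k=\mathbb E_{\omega,\omega'}\int h(p^k_\omega,p^k_{\omega'}),$$
with $h(0,0)=0$. Then $\Phi_0=1/2$.

**The final value.** If $\operatorname{top}(\omega)\ne\operatorname{top}(\omega')$, correctness gives
$$\int h(p^Q_\omega,p^Q_{\omega'})\le\int\min(p^Q_\omega,p^Q_{\omega'})\le\frac14.$$
The two ports coincide with probability $2^{-b}\le1/4$, and the integral never exceeds $1/2$. Hence $\Phi_Q\le3/8$.

**One evaluation.** Fix two states and a history at which their densities are $x,y>0$. Let $v$ be the next vertex evaluated, and let $\Delta=f_{\omega'}(v)-f_\omega(v)$. Let $\nu,\nu'$ be the densities of the observation in the two states. We claim that
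$$h(x,y)-\int h(x\nu,y\nu')\le\frac{x\,\Delta_+^q+y\,(-\Delta)_+^q}{\rho}.\tag{4}$$
The claim is trivial if $xy=0$. In the deterministic setting, the left side is zero when $\Delta=0$ and at most $\min(x,y)$ otherwise, so (4) holds.

In the stochastic setting, put $\pi=x/(x+y)$ and $\bar\nu=\pi\nu+(1-\pi)\nu'$. The left side of (4) is $x+y$ times the variance of the posterior probability $\pi\nu/\bar\nu$ under $\bar\nu$. It therefore equals
$$(x+y)\,\pi^2(1-\pi)^2\int\frac{(\nu-\nu')^2}{\bar\nu}.$$
By Cauchy–Schwarz, $(\sqrt\nu+\sqrt{\nu'})^2\le\bar\nu/(\pi(1-\pi))$. The expression is thus at most $h(x,y)\int(\sqrt\nu-\sqrt{\nu'})^2$. The two Gaussian means differ by $2\gamma\Delta$, so
$$\int(\sqrt\nu-\sqrt{\nu'})^2=2\big(1-e^{-\gamma^2\Delta^2/(2\sigma^2)}\big)\le\frac{\Delta^2}\rho.$$
Since $h(x,y)\le\min(x,y)$, this proves (4).

**Summation.** Integrate (4) over histories and average over the pair of states. By exchangeability the two terms on the right contribute equally. The vertex $v$ is determined by the history, so (G5) gives
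$$\Phi_k-\Phi_{k+1}\le\frac2\rho\,\mathbb E_\omega\int p^k_\omega\;\mathbb E\big[(f_{\omega'}(v)-f_\omega(v))_+^q\mid\omega\big]\le\frac{2\chi}\rho.$$
Thus $1/8\le\Phi_0-\Phi_Q\le2Q\chi/\rho$. ∎

### A.4 Proof of Lemma 7

**Graph.** Take a new entry $o^+$, and a copy $(i,z)$ of the given graph for each layer $i\in\{1,\dots,m+2\}$ and each address $z\in\{0,1\}^w$. For a port label $p$, let $z*p$ denote the last $w$ bits of the concatenation $zp$. Add edges:

- from $o^+$ to the entry of copy $(1,0^w)$;
- from the entry of every copy to $o^+$;
- from port $p$ of copy $(i,z)$ to the entry of copy $(i+1,z*p)$, for $i\le m+1$.

The new ports are the ports in layer $m+2$, labeled by $(z,p)$. They gain no edge. The other old ports and the old entries gain one edge each, so (G1) holds.

**Values.** A state is a tuple $\omega=(\omega_1,\dots,\omega_{m+2})$ of old states. Put $z_1=0^w$ and $z_{i+1}=z_i*\operatorname{top}(\omega_i)$, and call the copies $(i,z_i)$ *active*. Let $g^+(o^+)=f^+_\omega(o^+)=0$, and let $g^+=g-1$ on every copy. Define
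$$f^+_\omega=\begin{cases}1+(i-1)(H+1)+f_{\omega_i}&\text{on the active copy of layer }i,\\ g-1&\text{on every inactive copy.}\end{cases}$$
The new top is the top of the last active copy. Its value is $H^+$, and (G2) follows.

Inside each copy, (G3) is inherited. The remaining cases use the new edges:

- The vertex $o^+$ points to a vertex of value $1$.
- The entry of an inactive copy has value $-1$ and points to $o^+$. For $g^+$, the same holds for every copy.
- The top of the active copy in layer $i\le m+1$ has value $i(H+1)$. It points to the next active entry, which has value $i(H+1)+1$.

**Placement.** Put the copies and $o^+$ in separate cubes of side $S$, arranged on a grid with gaps $2H^+$. They fit in side $S^+$. Within a copy, (G4) is inherited. Between cubes it holds because all values lie in $[-H^+,H^+]$.

**The random pair.** Draw $\tau$ uniformly from $\{1,\dots,m\}$. Given $\tau$, let the pairs $(\omega_i,\omega'_i)$ be independent over $i$, each with the old marginals. The two states are equal for $i<\tau$, follow the old joint law for $i=\tau$, and are independent for $i>\tau$. The resulting pair is exchangeable, and $\tau$ is independent of $\omega$.

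Given $\omega$ and $\tau$, the labels $\operatorname{top}(\omega'_i)$ for $i\ge\tau$ are independent and uniform. Let $z'_i$ be the active addresses of $\omega'$. Since $w\le2b$, the address $z'_i$ is uniform for $i\ge\tau+2$. As $\tau\le m$, the new top $(z'_{m+2},\operatorname{top}(\omega'_{m+2}))$ is uniform.

**Exposure.** The value at $o^+$ never changes. Fix $\omega$ and a vertex $v$ in copy $(i,z)$.

- If $\tau>i$, the value at $v$ is unchanged.
- If $\tau=i$, which has probability at most $1/m$, the active copy of layer $i$ is unchanged. The conditional contribution is at most $\chi$.
- If $\tau<i$ and $z'_i\ne z$, then $f^+_{\omega'}(v)=g^+(v)\le f^+_\omega(v)$. The contribution is zero.
- If $\tau<i$ and $z'_i=z$, the value rises by at most $2H^+$.

The conditional probability that $z'_i=z$ is at most $2^{-b}+2^{-w}$ when $\tau=i-1$, and equals $2^{-w}$ when $\tau\le i-2$. The last case therefore has probability at most $2^{-b}/m+2^{-w}$. Adding the contributions gives $\chi^+$. ∎

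### A.5 Proof of Lemma 8

**Part (a).** Apply Lemma 7 to the tree of depth $b=\lceil2\log_2t\rceil$, with $m=\lceil t\rceil$ and $w=\lceil3\log_2t\rceil\le2b$. There are $O(t^4)$ copies, and both $2^{-b}/m$ and $2^{-w}$ are at most $t^{-3}$. The three bounds follow from (3).

**Part (b).** If $q=2$ and $d\le2$, part (a) gives $S=O(t^{6/d}\log t)$, as required. In all other cases $\alpha=\kappa$, and we use the inequalities
$$\kappa\ge\frac13,\qquad\frac{(q+1)\kappa}{1-\kappa}\ge q+\kappa.\tag{5}$$
To check them, rewrite (1) as $d=\kappa(q+2-\kappa)/(1-\kappa)$, which shows that $\kappa$ increases with $d$. For $q=0$ we have $\kappa\ge(3-\sqrt5)/2>1/3$, and the second inequality is immediate. For $q=2$ the second inequality is equivalent to $\kappa\ge\sqrt6-2$. For $d\ge3$ we have
$$\kappa\ge\frac{7-\sqrt{37}}2>0.45>\sqrt6-2.$$

Choose an integer $I\ge0$ so that $x_k=\kappa^{I-k}\log_2t$ satisfies $x_0\in[1,1/\kappa)$. Put $t_k=2^{x_k}$, so that $t_{k-1}=t_k^\kappa$ and $t_I=t$. Start with the tree of constant depth $b_0=\lceil(q+1)/(\kappa(1-\kappa))\rceil$. At stage $k=1,\dots,I$, apply Lemma 7 with
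$$m=\lceil t_k^{1-\kappa}\rceil,\qquad w=\lceil(q+1)x_k\rceil.$$
Write $(b_k,H_k,S_k,\chi_k)$ for the resulting parameters.

We show by induction that each stage is admissible and that $b_k\ge(q+1)x_k/(1-\kappa)$. The bound holds at $k=0$. If it holds at $k-1$, then
$$b_{k-1}\ge\frac{(q+1)\kappa}{1-\kappa}\,x_k.$$
By (5), the integer $2b_{k-1}$ is at least $(q+1)x_k$, hence at least $w$. The stage is thus admissible, and $b_k=b_{k-1}+w$ satisfies the bound.

By (5) we also have $b_{k-1}\ge(q+\kappa)x_k$. Therefore both $2^{-b_{k-1}}/m$ and $2^{-w}$ are at most $t_k^{-q-1}$. Moreover $m+2\le4t_k^{1-\kappa}$, and
$$(m+2)2^w+1\le9\,t_k^{q+2-\kappa}=9\,t_k^{d(1/\kappa-1)},$$
where the equality is (1). Using $t_{k-1}^{1/\kappa}=t_k$, Lemma 7 now gives
$$\frac{H_k}{t_k}\le8\,\frac{H_{k-1}}{t_{k-1}},\qquad\frac{S_k}{t_k^{1/\kappa}}\le18\Big(\frac{S_{k-1}}{t_{k-1}^{1/\kappa}}+\frac{2H_k}{t_k}\Big),$$
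$$t_k\chi_k\le t_{k-1}\chi_{k-1}+2\Big(\frac{2H_k}{t_k}\Big)^q.$$
The three normalized quantities start at $O(1)$, so each is at most $2^{O(I+1)}$ at stage $I$. Since $\kappa^{-I}\le\log_2t$, this is $(2\log_2t)^{O(1)}$. ∎

### A.6 Proof of Theorem 1

**Correctness.** Consider a clean run, ignoring the budget cap. A vertex that is not near-optimal has a proposal that raises $f$ by more than $6$. It therefore has an out-neighbor that raises $f$ by more than $5$. The estimated gain exceeds $3$, so a climbing step can stop only at a near-optimal vertex. The number of proposals is at most $NK=O(\ell\gamma^{-d})$.

**Cost of Algorithm 1.** All precisions used are $O(1/\gamma)$, and $\sigma\ge1$ in the stochastic setting. An estimate at precision $u$ therefore takes $O(\rho\ell u^{-q})$ evaluations, and a climbing step takes $O(\rho\ell^2)$.

For a probe with $u=s_{j+1}$, we have $s_j\le(2u)^{1/\kappa}$ and $s_{j+2}\le u^\kappa$. By (1),
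$$\frac{(s_j/u)^d}{m_j}\,u^{-q}\le2^{d/\kappa}\,u^{d/\kappa-d-1+\kappa-q}=2^{d/\kappa}\,u.$$
The probe thus takes $O(\rho\ell^2u)$ evaluations. With $T_0$ steps in total, at most $T_0/u$ cubes of size $s_j$ are probed. The total cost is $O(\rho\ell^2(J+1)T_0)$, which is $O(\rho\ell^2J^2\gamma^{-\kappa})$ by Lemma 5.

**Cost in low dimensions.** The sample contains one of the $r$ best vertices, so fewer than $r$ vertices have value above $f(v_1)+2u$. If the run reaches the breadth-first search, then $f(v_2)\ge f(v_1)+7u$. Every expanded vertex has value at least $f(v_2)-4u>f(v_1)+2u$. Hence the search makes at most $1+rK$ estimates.

Conversely, every discovered vertex of value at least $f(v_2)$ is expanded. Following improving edges from $v_2$ leads to a near-optimal vertex, so such a vertex is discovered. Thus $f(v_3)>6/\gamma-6-2u$, and the last climb takes $O(u)$ steps. The total cost is
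$$O\big(\rho\ell^2(u+r/u^2)\big)=O(\rho\ell^2\gamma^{-d/6}).$$
In both versions a clean run stays within the stated budget. This proves (a).

**Lower bound.** Apply Lemma 8(b) with $t=\gamma^{-\alpha}/\log^{C'}(1/\gamma)$. For a large enough constant $C'$, we have $4\gamma H\le1$ and $2\gamma S\le\Lambda$. The instances (2) then satisfy both assumptions, and their proposals and embeddings do not depend on the state. Lemma 6 gives
$$Q\ge\frac{\rho}{16\chi}=\tilde\Omega(\rho\gamma^{-\alpha}).\qquad∎$$

### A.7 Proof of Theorem 2

Apply Lemma 8(a) with $t=c_0/(\gamma\log(1/\gamma))$, where $c_0$ is small enough that $4\gamma H\le\min(1,\Lambda)$. In state $\omega$, use the embedding
$$\phi=\big((1-\mu_\omega)/\Lambda,\,0,\dots,0\big).$$
It takes values in $[0,1]^d$ and satisfies Assumption 2. An algorithm that is not shown $\phi$ learns about $\omega$ only through evaluations. Lemma 6 gives $Q=\Omega(\rho t/\log^2t)=\tilde\Omega(\rho/\gamma)$. ∎

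### A.8 Proof of Theorem 3

**Instances.** For a small constant $c_0$, put
$$n=\Big\lfloor\frac{c_0}{\gamma\log(1/\gamma)}\Big\rfloor,\qquad b=\lfloor(d-1)\log_2n\rfloor+4.$$
Take $n$ trees of depth $b$ with independent uniform states $\omega_1,\dots,\omega_n$, and start at the root of the first. On tree $i$ let $f=(i-1)(b+1)+f_{\omega_i}$. A proposal is a uniform out-neighbor within the tree, except that the leaf $\omega_i$ of tree $i<n$ always proposes the root of tree $i+1$. Define the reward by (2) with $H=n(b+1)-1$, and use the same noise as there.

Each tree has at most $32n^{d-1}$ vertices. Take the grid $\{1,\dots,32n\}\times\{1,\dots,n\}^{d-1}$, and place tree $i$ at distinct points with first coordinate in $\{32(i-1)+1,\dots,32i\}$. Scale the grid by $2(b+1)$ to obtain $\psi$.

Values in trees $i$ and $i'$ differ by at most $(|i-i'|+1)(b+1)$. Distinct vertices in those trees are at distance at least $2(b+1)\max(1,|i-i'|)$. Hence $f$ is 1-Lipschitz. For $c_0$ small, the rewards lie in $[0,1]$ and $\phi=2\gamma\psi/\Lambda$ lies in $[0,1]^d$. Both assumptions hold.

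**Phases.** For $i<n$, phase $i$ starts when the algorithm first holds the root of tree $i$. It ends at the first proposal from the leaf $\omega_i$ of that tree. Call it *cheap* if it ends after at most $P_0=2^{b-3}$ proposals and at most $Q_0=\rho/(64(b+1)^2)$ evaluations within the phase.

Condition on the history at the start of phase $i$ and on $\omega_1,\dots,\omega_{i-1}$. The leaf $\omega_i$ is still uniform. Consider a reference experiment in which tree $i$ carries the values $(i-1)(b+1)+g$ and all its leaves propose its root. This experiment does not depend on $\omega_i$. Its first $P_0$ proposals therefore include one from $\omega_i$ with probability at most $P_0/2^b=1/8$.

Now fix $\omega_i$. Stop both experiments when the algorithm is about to propose from $\omega_i$ or to exceed either allowance. Until then the experiments differ only in the evaluation means, and by at most $2\gamma(b+1)$.

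In the stochastic setting, the chain rule bounds the Kullback–Leibler divergence between the stopped experiments by $2Q_0(b+1)^2/\rho=1/32$. By Pinsker's inequality their total variation distance is at most $1/8$. In the deterministic setting $Q_0<1$, so the stopped experiments coincide. In both settings, each phase is cheap with probability at most $1/4$.

**Conclusion.** Suppose that $P\le(n-1)P_0/4$ and $Q\le(n-1)Q_0/4$. A successful run completes all $n-1$ phases, and the two budgets force at least half of them to be cheap. By Markov's inequality this has probability at most $1/2$, which contradicts success with probability $7/8$. Since $P_0\ge n^{d-1}$ and $b=O(\log(1/\gamma))$, the theorem follows. ∎

### A.9 Proof of Corollary 4

CLASP and hill climbing attain the two terms of the minimum.

Conversely, an algorithm with total budget $W$ is a $(W/c,W)$-algorithm. Theorem 1(b) gives $W=\tilde\Omega(\rho\gamma^{-\alpha})$. The instances of Section A.8 require at least $n-1$ proposals, so $W=\tilde\Omega(c/\gamma)$.

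Theorem 3 gives either $W=\tilde\Omega(c\gamma^{-d})$ or $W=\tilde\Omega(\rho/\gamma)$. In the first case $W=\tilde\Omega(c\gamma^{-d}+\rho\gamma^{-\alpha})$, and in the second $W=\tilde\Omega((c+\rho)/\gamma)$. ∎
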